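\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Kset}{\mathcal{K}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Does a Movement Budget Buy?\\ A Sharp Minimax Law for Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner faces $T$ convex $G$-Lipschitz losses on a set of diameter
$D$. It may travel a total distance $S$, and it competes with all comparator
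sequences of path length at most $P$. \citet{patel} proved that regret is
linear when $S$ is a small multiple of $P$ and can be sublinear when
$S/P\to\infty$, and asked about the transition and the rate beyond it.
We determine the minimax regret together with its leading constant.
For $D\ll P\ll DT$ it is
\[
(1+o(1))\,\frac G2\,\min_{0\le s\le S}\Big\{\frac{DPT}{P+s}+s\Big\}.
\]
On an interval this holds uniformly over all budgets. On a centrally symmetric
set of any dimension it holds whenever sublinear regret is possible, and on an
arbitrary convex set it holds within a factor of two. In particular, for
$S\ll\sqrt{DPT}$ the interval obeys a product law: regret times $P+S$ is
asymptotic to $GDPT/2$. The lower bound uses a persistent random walk. The
matching algorithm shrinks the iterates of gradient descent by a
feedback-controlled amplitude. For comparators that must minimize every loss,
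we show that the interval has the different value $\frac12GDT(1-S/P)_+$ to
leading order, while high-dimensional balls retain the order of the formula
above.
\end{abstract}

\section{Introduction}

In online convex optimization, dynamic regret is the excess loss of the
decisions $x_t$ over a time-varying benchmark $u_t$~\citep{zinkevich}. If the
benchmark travels a distance at most $P\in[D,DT]$ and the learner's movement is
unrestricted, the minimax regret has order $G\sqrt{DPT}$~\citep{ader}.

\citet{patel} added the constraint $\sum_t\|x_t-x_{t-1}\|\le S$ and showed that
the minimax regret lies between
\begin{equation}
\frac{GDT}{8}\Big(1-\frac{8S}{P}\Big)
\qquad\text{and}\qquad
\frac{GDT(D+2P)}{2S}+\frac{GS}{2}.
\label{eq:old}
\end{equation}
The lower bound is empty once $S\ge P/8$. On an interval, the upper bound is
worse than standing at the midpoint until $S>2P$. That paper leaves two
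questions open: what happens when $S$ is a constant multiple of $P$, and whether
the $1/S$ term is necessary.

We answer both by computing the value of the game to leading order. Two
constructions are needed. The adversary draws gradient signs from a Markov chain
in which one unit of movement is worth at most a fixed amount to any online
player, while a comparator with hindsight gets more from it. The learner runs
online gradient descent (OGD) with a step larger than its budget would permit,
and contracts the iterates toward the center of the domain when they move too
much.

Theorem~\ref{thm:main} shows that the two constructions match. For example, on
an interval with $S=P$ and $D\ll P\ll DT$, the minimax regret is
$(1+o(1))GDT/4$, and OGD with step $S/(GT)$ can lose twice as much.
Theorem~\ref{thm:min} treats comparators that minimize each loss. The appendices
contain the algorithm, related work, open problems and all proofs.

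\section{Problem Setup}

\paragraph{Protocol.}
The domain $\Kset\subset\mathbb R^d$ is compact and convex, with Euclidean
diameter $D>0$. Its smallest enclosing ball has radius $r$. Jung's theorem gives
$D/2\le r\le D/\sqrt2$, and $r=D/2$ if $\Kset$ is centrally symmetric. In round
$t\le T$ the learner plays $x_t\in\Kset$ and is then shown a convex
$G$-Lipschitz function $f_t$ on $\Kset$.

\paragraph{Comparator and path length.}
A sequence $u_1,\dots,u_T\in\Kset$ is \emph{admissible} if
$\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$. It is \emph{minimizing} if
$u_t\in\arg\min_\Kset f_t$ for every $t$. As in \citet{patel}, we assume
$D\le P\le DT$ throughout.

\paragraph{Dynamic regret and movement budget.}
Write
\[
R=\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],\qquad
\SC=\sum_{t=2}^T\|x_t-x_{t-1}\|.
\]
An algorithm may depend on $\Kset,G,T,P,S$. It is \emph{budget-feasible} if
$\SC\le S$ whatever the losses.

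\paragraph{The budgeted problem.}
Let $V$ be the infimum, over deterministic budget-feasible algorithms, of the
supremum of $R$ over losses and admissible comparators. Define $V^*\le V$ in the
same way using admissible minimizing comparators. \citet{patel} takes minimizing
comparators by default, and \eqref{eq:old} holds for both values. We treat both.

Randomization changes neither value. If a randomized algorithm has
$\E\,\SC\le S$ on each fixed loss sequence, then playing $\E x_t$ is
deterministic and budget-feasible, and by convexity its regret is at most $\E R$.

\section{The Movement-Budget Regret Law}

Put $p=\min\{d,2\}$ and
\[
\Phi=\frac G2\min_{0\le s\le S}\Big\{\frac{DPT}{P+s}+s\Big\},\qquad
\Psi=\frac G2\min_{0\le s\le S}\Big\{\frac{2rPT}{(P^p+s^p)^{1/p}}+s\Big\}.
\]
Comparing the expressions in braces gives $\Phi\le\Psi\le2\Phi$, with
$\Psi=\Phi$ when $d=1$. Errors are measured by
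\[
\delta=\sqrt{\frac DP}+\sqrt{\frac{P}{DT}}\le2,
\]
which tends to zero exactly when $D\ll P\ll DT$.

\begin{theorem}[Movement-budget regret law]
\label{thm:main}
The following hold for every $\Kset$, every $T$, every $P\in[D,DT]$ and every
$S\ge0$.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
\item \textbf{(Impossibility.)} Even with linear losses,
\[
V\ \ge\ \max\Big\{1-3\delta,\ \frac1{700}\Big\}\,\Phi .
\]
\item \textbf{(Achievability.)} A deterministic budget-feasible algorithm, using
one subgradient and one projection per round, guarantees against all admissible
comparators that
\[
R\ \le\ (1+13\delta)\,\Psi .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt,topsep=2pt]
\item On an interval, $|V/\Phi-1|\le13\delta$ for all $S\ge0$. If $\delta\to0$
and $S=o(\sqrt{DPT})$, then
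\begin{equation}
V=(1+o(1))\,\frac{GDT}{2}\cdot\frac{P}{P+S}.
\label{eq:law}
\end{equation}
\item On centrally symmetric sets, if $\delta\to0$ and $S/P\to\infty$, then,
uniformly in the set and its dimension, $V=(1+o(1))\Phi$. Equivalently,
\[
V=(1+o(1))\,\frac G2\Big(\frac{DPT}{\bar S}+\bar S\Big),
\qquad \bar S=\min\{S,\sqrt{DPT}\}.
\]
In particular, the minimax dynamic regret without a budget is
$(1+o(1))\,G\sqrt{DPT}$.
\item On every $\Kset$ and for all parameters,
$V=\Theta\big(GDT\frac{P}{P+S}+G\sqrt{DPT}\big)$ with universal constants. Hence
$V=o(GDT)$ if and only if $S/P\to\infty$ and $P=o(DT)$.
\end{enumerate}
\end{corollary}

Here is how \eqref{eq:law} arises on $[-1,1]$ with $G=1$, ignoring lower-order
terms. The adversary keeps the sign of the gradient for geometric times of mean
about $\kappa$. An online player then earns at most $\kappa/2$ per unit of
movement in expectation. The comparator ignores reversals of the cumulative
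gradient smaller than $m$. It switches once every $(m+\kappa)^2/\kappa$ rounds
and earns $2m+\kappa$ per switch. Choosing $m$ so that there are $P/2$ switches
gives regret $\sqrt{2\kappa PT}-\kappa(P+S)/2$, whose maximum over $\kappa$ is
$PT/(P+S)$.

In the other direction, the learner plays $\theta_tz_t$, where $z_t$ is an OGD
iterate with step $\eta$ and $\theta_t\in[0,1]$. If $z_t$ moves at a fraction
$a$ of full speed, the learner spends $\eta\theta a$ per round, and the
contraction costs at most $(1-\theta)(1-a)$ per round. For any
$\alpha\in(0,1)$, a feedback rule keeps the averages of these two quantities
below $\eta\alpha^2$ and $(1-\alpha)^2$ simultaneously. With
$\eta=S/(\alpha^2T)$ the regret is $T[\alpha^2P/S+(1-\alpha)^2]$, whose minimum
over $\alpha$ is again $PT/(P+S)$. Appendix~\ref{app:main} proves both bounds
with all error terms.

\section{Minimizing Comparators and Earlier Bounds}

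By \eqref{eq:law}, $V$ decreases smoothly through $S=P$. The square-wave
experiments of \citet{patel} instead follow the line $\frac12(1-S/P)$, which
reaches zero there. The next result shows that this line is the minimax value
for minimizing comparators on an interval, and that it fails in high dimension.

\begin{theorem}[Minimizing comparators]
\label{thm:min}
\leavevmode
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
\item \textbf{(Interval.)} If $d=1$, then for all $S\ge0$,
\[
\Big|V^*-\frac{GDT}{2}\Big(1-\frac SP\Big)_+\Big|\le2\delta^2\,GDT .
\]
\item \textbf{(High dimension.)} If $\Kset$ is a Euclidean ball and
$d\ge65\min\{(1+S/P)^2,\,DT/P\}$, then $V^*\ge\Phi/65$. Consequently
$V^*=\Theta(\Phi)$.
\end{enumerate}
\end{theorem}

Thus the threshold constant for minimizing comparators on an interval is exactly
one, and no constant works in all dimensions. Part 2 needs a condition on $d$.
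The $d$-competitive algorithm of \citet{sellke} for chasing convex bodies,
applied to the sets $\arg\min f_t$ with a delay of one round, has
$\SC\le d(P+D)$ and $R\le Gd(P+D)$.

Apart from \citet{patel}, the nearest results are two lower bounds with
non-sharp constants. \citet{wang} found the order of \emph{static} regret under
a movement budget. \citet{zhao} proved a bound of order $\sqrt{\lambda PT}$ on
$R+\lambda\,\SC$. On suitable domains, one can reach the order $PT/S$ by
repeating the first over blocks, or by subtracting $\lambda S$ from the second
and optimizing $\lambda$. We therefore regard Corollary~\ref{cor:main}(c) as a
by-product. Our contribution is the leading-order value in parts (a) and (b),
the algorithm that attains it, and the separation between $V$ and $V^*$.

\newpage
\appendix

\section{Amplitude-Controlled OGD}
\label{app:alg}

Translate and rescale so that $G=1$ and the smallest ball containing $\Kset$ is
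the unit ball centered at the origin. Then $P\ge1$. Also $0\in\Kset$, since
otherwise the projection of $0$ onto $\Kset$ would be the center of a smaller
enclosing ball.

The algorithm has one parameter $s>0$. Set
\[
Q=(P^p+s^p)^{1/p},\quad \alpha=\Big(\frac sQ\Big)^p,\quad
\beta=\alpha^{1+1/p},\quad \eta=\frac{s}{\beta T},\quad
\varepsilon=\frac{\sqrt P}{\beta T}.
\]
Start from $z_1=0$ and $\theta_1=\beta$. In round $t$, play
$x_t=\theta_tz_t\in\Kset$ and take a subgradient $g_t$ of $f_t$ at $x_t$ with
$\|g_t\|\le1$. One exists because $f_t$ has a convex $1$-Lipschitz extension to
$\mathbb R^d$. Then update
\begin{equation}
z_{t+1}=\Pi_\Kset(z_t-\eta g_t),\qquad
a_t=\frac{\|z_{t+1}-z_t\|}{\eta},\qquad
\theta_{t+1}=\min\Big\{1,\frac{\theta_t+\varepsilon\beta}{1+\varepsilon a_t}\Big\}.
\label{eq:alg}
\end{equation}

\begin{proposition}[Amplitude-Controlled OGD]
\label{prop:alg}
On every loss sequence and against every admissible comparator, the algorithm
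satisfies
\[
\SC\le s+2\sqrt P,\qquad
R\le\Big(1+\frac{7}{2\sqrt P}\Big)\frac{PT}{Q}+\frac s2+P+2\sqrt P .
\]
\end{proposition}

The amplitude $\theta_t$ behaves like the level of a reservoir that fills at a
constant rate and is drained by movement. The update of $z_t$ is that of
\citet{zinkevich}. Controlling two time averages with one feedback variable
follows the idea of approachability~\citep{blackwell} and of virtual
queues~\citep{neely}.

\begin{remark}[Why the amplitude matters]
Take $\Kset=[-1,1]$ and $S=P$, and run plain OGD with $\eta=S/T$. Suppose
$w=2/\eta$ is an integer dividing $T$. Let $f_t(x)=1-u_tx$, where $u_t=\pm1$
changes sign every $w$ rounds. This comparator is admissible. In each block
after the first, OGD crosses the interval from the wrong endpoint and loses
$\sum_{i=0}^{w-1}(2-i\eta)=w+1$. Its regret is at least $(1-2/P)T$, whereas
$V=(1+o(1))T/2$ as $\delta\to0$.
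\end{remark}

\section{Related Work}

\paragraph{Dynamic regret.}
\citet{zinkevich} introduced path-length bounds, and \citet{ader} established
the optimal order against arbitrary comparators. The unrestricted case of
Corollary~\ref{cor:main}(b) supplies the leading constant on symmetric sets.

\paragraph{Movement as a penalty.}
When movement is added to the loss, the optimal order of dynamic regret is
known~\citep{sader,zhao,sader2}. Recent work covers time-varying
penalties~\citep{qiu,jacobsen} and penalties on the number of
switches~\citep{mhaisen}. These guarantees hold up to constant or logarithmic
factors, so they do not determine the value at a fixed ratio $S/P$.

\paragraph{Movement as a constraint.}
\citet{wang} introduced the distance budget and the step size $S/(GT)$ for
static regret. \citet{chen} bound the number of switches instead. They obtain
the sharp static constant on balls of dimension at least two, and show that
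dimension one behaves differently. Table~\ref{tab:pos} compares these results
with ours.

\paragraph{Origins of the constructions.}
The persistent random walk is classical~\citep{goldstein}. Drawdown times were
studied by \citet{taylor}, and alternating drawdown and drawup times are a
standard tool for truncated variation~\citep{lochowski}. The lower bound in
part 1 of Theorem~\ref{thm:min} is a sharper analysis of the square wave of
\citet{patel}. Part 2 slows down the hypercube construction of
\citet{friedman}, in the form used by \citet{argue} and \citet{sader}.

\begin{table}[h]
\centering\small
\caption{Minimax results with and without restrictions on movement.}
\label{tab:pos}
\begin{tabular}{llll}
\toprule
Work & Regret & Movement & What is determined\\
\midrule
\citet{ader} & Dynamic & Free & Order\\
\citet{zhao} & Dynamic & Penalized & Order\\
\citet{chen} & Static & Switch budget & Order; constant on balls, $d\ge2$\\
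\citet{wang} & Static & Distance budget & Order\\
\citet{patel} & Dynamic & Distance budget & Scale of the threshold\\
\midrule
This paper & Dynamic & Distance budget & Order; constant as in Corollary~\ref{cor:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Open Problems}

\paragraph{The constant in higher dimension.}
For symmetric sets with $d\ge2$ and $S/P$ fixed, our two bounds differ
asymptotically by a factor of at most $\sqrt2$. For sets without symmetry the
factor is at most $2$. We do not know the exact value in these cases. We also do
not determine $V^*$ for dimensions between the two parts of
Theorem~\ref{thm:min}.

\paragraph{Extreme path lengths.}
If $P=O(D)$ or $P=\Omega(DT)$, then $\delta$ does not vanish and
Theorem~\ref{thm:main} does not identify the leading constant.

\paragraph{Other limitations.}
The algorithm is tuned using $P$ and $T$. The numerical constants in the error
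terms have not been optimized. We report no experiments.

\section{Conclusion}

On an interval with $D\ll P\ll DT$, a budget $S\ll\sqrt{DPT}$ reduces the regret
of a motionless learner by the factor $P/(P+S)$, and no algorithm does better.
The benefit stops at $S\approx\sqrt{DPT}$, where the regret is $G\sqrt{DPT}$.
The same formula governs all centrally symmetric domains wherever regret is
sublinear. A sharp threshold at $S=P$ appears for minimizing comparators on an
interval, and it disappears for arbitrary comparators and in high dimension.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The minimum defining $\Phi$ is attained at $s_*=\min\{S,\sqrt{DPT}-P\}\ge0$. Put
\[
L=P+s_*=\min\{P+S,\sqrt{DPT}\}.
\]
Since $s_*\le L\le DPT/L$,
\begin{equation}
\frac{GDPT}{2L}\le\Phi\le\frac{GDPT}{L},
\qquad\text{and hence}\qquad
GP\le2\sqrt{\frac{P}{DT}}\;\Phi .
\label{eq:basic}
\end{equation}

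\subsection{Impossibility}

Normalize so that $G=1$, $D=2$, and $\pm e\in\Kset$ for a unit vector $e$. Every
$x\in\Kset$ has $\|x\pm e\|\le2$, so $|\ip ex|\le1$. Let $n=\lfloor P/2\rfloor$,
and note that $P/4\le n\le T$. We construct random losses and a random
admissible comparator. A lower bound on $\E R$ that holds for every
budget-feasible algorithm is then a lower bound on $V$.

\paragraph{The losses.}
Fix an integer $m\ge1$ and a real number $\kappa=1+2\lambda\ge1$. Let
$(h_t)_{t\ge0}$ be the Markov chain on $\{\pm1\}$ that starts at $h_0=1$ and
changes sign with probability $1/(1+\kappa)$ at each step. Set
\[
f_t(x)=-h_t\ip ex,\qquad X_t=\sum_{i=1}^th_i,\qquad
\xi_t=(1+\lambda)h_t-\lambda h_{t-1}.
\]
The variable $\xi_t$ equals $h_{t-1}$ if the sign is kept and $-\kappa h_{t-1}$
if it changes. Given the past, it therefore has mean $0$ and second moment
$\kappa$.

\paragraph{What movement earns.}
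Let $y_1,\dots,y_{T+1}\in[-1,1]$, with $y_t$ determined by $h_1,\dots,h_{t-1}$.
Substituting $h_t=\xi_t+\lambda(h_{t-1}-h_t)$ and summing by parts gives
\begin{equation}
\E\sum_{t=1}^Th_ty_t
=\lambda\,\E\Big[y_1-h_Ty_{T+1}+\sum_{t=1}^Th_t(y_{t+1}-y_t)\Big].
\label{eq:parts}
\end{equation}
Taking $y_t=\ip e{x_t}$ and $y_{T+1}=y_T$, we see that every budget-feasible
learner satisfies
\begin{equation}
\E\sum_{t=1}^Th_t\ip e{x_t}\le\lambda(S+2).
\label{eq:learner}
\end{equation}

\paragraph{The comparator.}
Let $\tau_0=0$ and
\[
\tau_j=\min\Big\{t>\tau_{j-1}:\ \max_{\tau_{j-1}\le i\le t}(-1)^{j-1}(X_i-X_t)=m\Big\}.
\]
Thus $X$ alternately falls by $m$ from its running maximum and rises by $m$ from
its running minimum. Let $\nu_j\in[\tau_{j-1},\tau_j)$ be an index attaining the
maximum at $t=\tau_j$, and let $N=\#\{1\le j\le n:\tau_j\le T\}$. Define
\[
\sigma_t=(-1)^{\#\{1\le j\le n:\ \tau_j<t\}},\qquad
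u_t=(-1)^{\#\{1\le j\le N:\ \nu_j<t\}}\,e .
\]
The sequence $\sigma$ switches when a reversal is confirmed, and $u$ moves each
switch back to the start of that reversal. The path length of $u$ is at most
$2n\le P$.

The sign $\sigma_t$ is determined by $h_1,\dots,h_{t-1}$. The step that
completes the $j$th reversal is $h_{\tau_j}=(-1)^j$. So with $y=\sigma$, the sum
inside the brackets in \eqref{eq:parts} equals $2N$. Since
$\sigma_1-h_T\sigma_{T+1}\ge0$, we get
$\E\sum_{t\le T}h_t\sigma_t\ge2\lambda\,\E N$.

For $t\le T$, the signs $\ip e{u_t}$ and $\sigma_t$ differ exactly on the
intervals $(\nu_j,\tau_j]$ with $j\le N$. Over each of these, $h_t\ip e{u_t}$
sums to $m$ and $h_t\sigma_t$ sums to $-m$. Together with \eqref{eq:learner},
this gives
\begin{equation}
\E R\ \ge\ 2(m+\lambda)\,\E N-\lambda(S+2).
\label{eq:master}
\end{equation}

\paragraph{Counting reversals.}

\begin{lemma}
\label{lem:count}
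Let $\ell=(m+\kappa-1)(m+\kappa)/\kappa$. Then
\[
\E N\ge\min\Big\{n,\frac T\ell\Big\}-\frac{\sqrt n}{2}-1
\qquad\text{and}\qquad
\E N\ge n\Big(1-\frac{n\ell}{T}\Big).
\]
\end{lemma}

\begin{proof}
Any $m$ consecutive downward steps complete the first reversal, so $\tau_1$ has
geometric tails. Since $h_{\tau_j}=(-1)^j$, the strong Markov property and sign
symmetry show that the increments $\tau_j-\tau_{j-1}$ are independent and
identically distributed.

Let $Y_t=\max_{0\le i\le t}X_i-X_t$, so that $Y_t=(Y_{t-1}-h_t)_+$. Put
$Z_t=Y_t+\lambda(1-h_t)\ge0$ and $W(z)=z(z+1)$. Then $Z_t=Z_{t-1}-\xi_t$, except
when $Y_{t-1}=0$ and $h_t=1$. In that case $Z_t=0$ and $Z_{t-1}-\xi_t=-1$.
Because $W(0)=W(-1)$, we always have $W(Z_t)=W(Z_{t-1}-\xi_t)$. Hence
$W(Z_t)-\kappa t$ is a martingale.

Up to time $\tau_1$ the process $Z$ is bounded, with $Z_0=0$ and
$Z_{\tau_1}=m+\kappa-1$. Optional stopping gives $\E\tau_1=\ell$, and on
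$\{\tau_1>t\}$ it gives
\[
\E[\tau_1-t\mid h_1,\dots,h_t]=\ell-W(Z_t)/\kappa\le\ell .
\]
Therefore
$\frac12\E\tau_1^2\le\sum_{t\ge0}\E(\tau_1-t)_+\le\ell\sum_{t\ge0}\Pr(\tau_1>t)=\ell^2$,
and $\operatorname{Var}\tau_1\le\ell^2$. It follows that
$\E(n\ell-\tau_n)_+=\frac12\E|\tau_n-n\ell|\le\ell\sqrt n/2$.

The index $J=\min\{n,N+1\}$ is a bounded stopping time for the increments, and
$\tau_J\ge\min\{\tau_n,T\}$. Wald's identity yields
\[
\ell(\E N+1)\ge\ell\,\E J=\E\tau_J\ge\min\{n\ell,T\}-\ell\sqrt n/2,
\]
which is the first claim. The second follows from $\E N\ge n\Pr(\tau_n\le T)$
and Markov's inequality.
\end{proof}

\paragraph{The sharp constant.}
Put $k=2T/L$ and $\kappa_0=2PT/L^2$. From $P\le L\le\sqrt{2PT}$ and
\eqref{eq:basic},
\[
1\le\kappa_0\le k,\qquad \frac{k^2}{\kappa_0}=\frac{2T}{P},\qquad
\kappa_0L=kP,\qquad \Phi=\frac{kP+s_*}{2}\le kP .
\]
Moreover, $\kappa_0>1$ implies $s_*=S$.

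Choose $\kappa=\kappa_0$ and $m=\lfloor k-\kappa\rfloor+1$. Then
$k<m+\kappa\le k+1$ and $\lambda S=\lambda s_*$. Also
$\ell\le k(k+1)/\kappa=(2T/P)(1+1/k)$, so Lemma~\ref{lem:count} gives
\[
\E N\ge\frac P2-B,\qquad B=\frac P{2k}+\sqrt{\frac P8}+2 .
\]
We have $2(m+\lambda)\ge2k-\kappa-1$, and this last number lies in $[0,2k]$.
Using $2\lambda\le k$ in \eqref{eq:master},
\begin{align*}
\E R&\ge(2k-\kappa-1)\frac P2-\frac{\kappa-1}{2}s_*-2kB-k\\
&=\Big(\Phi-\frac P2\Big)-P-k\Big(\sqrt{\frac P2}+5\Big),
\end{align*}
where the equality uses $\kappa(P+s_*)=kP$. Write $y=\sqrt{2/P}=\sqrt{D/P}$.
Since $k\le2\Phi/P$, we have $k(\sqrt{P/2}+5)\le(y+5y^2)\Phi$. We may assume
$\delta<1/3$, because $V\ge0$. Then $y+5y^2\le3y$. Bounding $\frac32P$ by
\eqref{eq:basic} now gives $\E R\ge(1-3\delta)\Phi$.

\paragraph{A bound for all parameters.}
Suppose first that $k<64$, and take $m=\kappa=1$. The $h_t$ are then independent
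fair signs, and the $\tau_j$ are their successive sign changes. The first
$n\le T$ rounds alone give $\E N\ge n/2$. By \eqref{eq:master},
$\E R\ge n\ge P/4\ge\Phi/256$.

Now suppose that $k\ge64$. Take $m=\lceil k/64\rceil\le k/32$ and
$\kappa=\max\{1,\kappa_0/256\}\le k/64$. Then
\[
\ell\le\Big(\frac{3k}{64}\Big)^2\frac{256}{\kappa_0}=\frac9{16}\cdot\frac{2T}{P},
\]
so Lemma~\ref{lem:count} gives $\E N\ge7n/16\ge7P/64$. If $\lambda>0$, then
$\lambda\le\kappa_0/512$ and $L=P+S\ge S+2$. Thus $\lambda(S+2)\le kP/512$ in
every case, and
\[
\E R\ge\frac{k}{32}\cdot\frac{7P}{64}-\frac{kP}{512}=\frac{3kP}{2048}\ge\frac{\Phi}{700}.
\]
This proves part 1 of Theorem~\ref{thm:main}.

\subsection{Achievability}

We use the normalization and notation of Appendix~\ref{app:alg}, and first prove
Proposition~\ref{prop:alg}. The definitions give $0<\beta<1$ and
\begin{equation}
\frac1\eta=\frac{\alpha T}{Q},\qquad
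(1-\alpha)^{1+1/p}=(1-\alpha)\frac PQ,\qquad
1-\beta\le1-\alpha^2\le2(1-\alpha)\le\frac{2P}{Q}.
\label{eq:params}
\end{equation}

\paragraph{Splitting the gradient.}
Write $\Delta_t=z_{t+1}-z_t$, $q_t=-g_t-\Delta_t/\eta$ and $b_t=\|q_t\|$. Thus
$\eta q_t$ is the part of the step removed by the projection, and
\begin{equation}
\ip{q_t}{v}\le\ip{q_t}{z_{t+1}}\le b_t\qquad\text{for all }v\in\Kset .
\label{eq:normal}
\end{equation}
Taking $v=z_t$ gives $\ip{q_t}{\Delta_t}\ge0$, so
$a_t^2+b_t^2\le\|g_t\|^2\le1$. When $d=1$ the same sign condition gives
$a_t+b_t=|g_t|\le1$. In both cases,
\begin{equation}
a_t^p+b_t^p\le1 .
\label{eq:ab}
\end{equation}
This is the only place where the dimension enters.

\paragraph{Movement.}
Since $a_t\le1$, induction in \eqref{eq:alg} shows that $\theta_t\in[\beta,1]$.
The update also gives
\begin{equation}
\theta_{t+1}-\theta_t\le\varepsilon(\beta-\theta_{t+1}a_t),
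\qquad\text{with equality if }\theta_{t+1}<1 .
\label{eq:queue}
\end{equation}
In particular, each increase of $\theta$ is at most
$\varepsilon\beta=\sqrt P/T$. As $\theta_{T+1}\ge\theta_1$, the total decrease
is at most the total increase, and the right side of \eqref{eq:queue} has a
nonnegative sum. With sums over $1\le t\le T$, we obtain
\begin{equation}
\sum_t\theta_{t+1}a_t\le\beta T,\qquad
\sum_t(\theta_{t+1}-\theta_t)_+\le\sqrt P,\qquad
\sum_t|\theta_{t+1}-\theta_t|\le2\sqrt P .
\label{eq:sums}
\end{equation}
Since $x_{t+1}-x_t=\theta_{t+1}\Delta_t+(\theta_{t+1}-\theta_t)z_t$, it follows
that $\SC\le\eta\beta T+2\sqrt P=s+2\sqrt P$.

\paragraph{The cost of contraction.}

\begin{lemma}
\label{lem:contract}
$\displaystyle\sum_t(1-\theta_{t+1})b_t\le(1-\alpha)^{1+1/p}\,T+\frac{(1-\beta)T}{\sqrt P}$.
\end{lemma}

\begin{proof}
Put $c=(1-\alpha)^{1+1/p}$ and $\varphi(\theta)=((1-\theta)/\theta)^{1/p}$,
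which decreases on $(0,1]$. Let $0<\theta<1$. H\"older's inequality and
\eqref{eq:ab} give
\[
(1-\theta)b_t+\varphi(\theta)\theta a_t
=(1-\theta)^{1/p}\big[(1-\theta)^{1-1/p}b_t+\theta^{1-1/p}a_t\big]
\le(1-\theta)^{1/p}.
\]
Convexity of $v\mapsto v^{-1/p}$ gives
\[
1\le(1-\alpha)\Big(\frac{1-\theta}{1-\alpha}\Big)^{-1/p}
+\alpha\Big(\frac\theta\alpha\Big)^{-1/p},
\qquad\text{that is,}\qquad
(1-\theta)^{1/p}\le c+\beta\varphi(\theta).
\]
Hence $(1-\theta)b_t\le c+\varphi(\theta)(\beta-\theta a_t)$. If
$\theta_{t+1}<1$, the equality case of \eqref{eq:queue} turns this into
\[
(1-\theta_{t+1})b_t\le c+\frac1\varepsilon\,\varphi(\theta_{t+1})(\theta_{t+1}-\theta_t).
\]
If $\theta_{t+1}=1$, the same inequality reads $0\le c$ and still holds.

Because $\varphi$ decreases,
$\varphi(\theta_{t+1})(\theta_{t+1}-\theta_t)\le\int_{\theta_t}^{\theta_{t+1}}\varphi$
for either order of the endpoints. These integrals telescope to at most
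$\int_\beta^1\varphi\le(1-\beta)\varphi(\beta)\le(1-\beta)/\beta$. Dividing by
$\varepsilon=\sqrt P/(\beta T)$ proves the lemma.
\end{proof}

\paragraph{Per-round regret.}
Using $-g_t=\Delta_t/\eta+q_t$, then \eqref{eq:normal} and
$\ip{g_t}{\Delta_t}\ge-\eta a_t$,
\begin{align*}
\ip{-g_t}{u_t}&\le\frac{\ip{\Delta_t}{u_t}}{\eta}+\ip{q_t}{z_{t+1}},\\
\ip{-g_t}{z_t}&=\ip{q_t}{z_{t+1}}+\frac{\ip{\Delta_t}{z_{t+1}}}{\eta}+\ip{g_t}{\Delta_t}\\
&\ge\ip{q_t}{z_{t+1}}+\frac{\|z_{t+1}\|^2-\|z_t\|^2}{2\eta}-\eta\Big(a_t-\frac{a_t^2}{2}\Big).
\end{align*}
Subtract $\theta_{t+1}$ times the second inequality from the first, and use
\eqref{eq:normal} again:
\begin{equation}
\begin{split}
\ip{g_t}{\theta_{t+1}z_t-u_t}\le{}&
\frac{\ip{\Delta_t}{u_t}}{\eta}
+\theta_{t+1}\frac{\|z_t\|^2-\|z_{t+1}\|^2}{2\eta}\\
&+(1-\theta_{t+1})b_t
+\eta\theta_{t+1}\Big(a_t-\frac{a_t^2}{2}\Big).
\end{split}
\label{eq:round}
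\end{equation}

\paragraph{Summing.}
By convexity, $R\le\sum_t\ip{g_t}{\theta_tz_t-u_t}$. By \eqref{eq:sums},
replacing $\theta_t$ with $\theta_{t+1}$ here changes the sum by at most
$2\sqrt P$. It remains to sum the four terms of \eqref{eq:round}.

For the first two, summation by parts and $z_1=0$ give
\begin{align*}
\sum_t\ip{\Delta_t}{u_t}&=\ip{z_{T+1}}{u_T}-\sum_{t=2}^T\ip{z_t}{u_t-u_{t-1}}\le1+P,\\
\sum_t\theta_{t+1}\big(\|z_t\|^2-\|z_{t+1}\|^2\big)
&\le\sum_{t=2}^T(\theta_{t+1}-\theta_t)\|z_t\|^2\le\sqrt P .
\end{align*}
The third is bounded by Lemma~\ref{lem:contract}. The fourth is at most
$\eta F(\theta_{t+1}a_t)$, where $F(v)=v-v^2/2$ is concave and increasing on
$[0,1]$. By Jensen's inequality, \eqref{eq:sums} and \eqref{eq:params}, its sum
is at most
\[
\eta TF(\beta)=\frac s2+\frac{s(1-\beta)}{2}\le\frac s2+P .
\]
Collecting these bounds and using \eqref{eq:params},
\[
R\le\frac{\alpha T}{Q}\Big(P+1+\frac{\sqrt P}{2}\Big)
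+(1-\alpha)\frac{PT}{Q}+\frac{2\sqrt P\,T}{Q}+\frac s2+P+2\sqrt P .
\]
Since $\alpha\le1\le\sqrt P$, Proposition~\ref{prop:alg} follows.

\paragraph{Tuning.}
Let $s_0\in[0,S]$ attain the minimum in $\Psi$, and put $s=(s_0-2\sqrt P)_+$. If
$s>0$, run the algorithm with this $s$; its movement is at most $s_0\le S$. If
$s=0$, always play the origin; then $Q=P$ and $R\le T=PT/Q$. In both cases,
\[
R\le\Big(1+\frac{7}{2\sqrt P}\Big)\frac{PT}{Q}+\frac{s_0}{2}+2P .
\]
The triangle inequality gives
$(P^p+s_0^p)^{1/p}\le Q+2\sqrt P\le(1+2/\sqrt P)Q$. As
$(1+2y)(1+7y/2)\le1+13y$ for $y\in[0,1]$, we obtain
$R\le(1+13/\sqrt P)\Psi+2P$. In the original units this reads
\[
R\le\big(1+13\sqrt{r/P}\big)\Psi+2GP\le(1+13\delta)\Psi,
\]
by $r\le D$, \eqref{eq:basic} and $\Phi\le\Psi$. This proves part 2 of
Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}

For (a), use $\Psi=\Phi$. If $\delta\to0$ and $S=o(\sqrt{DPT})$, then
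$P+S=o(\sqrt{DPT})$. So eventually $s_*=S$, and $S=o(DPT/(P+S))$.

For (b), we have $2r=D$, and evaluating the expression in $\Psi$ at $s_*$ gives
$\Psi\le(1+P/s_*)\Phi$. The hypotheses imply $P/s_*\to0$ and $s_*/\bar S\to1$.
The problem without a budget is the case $S=DT$.

For (c), Theorem~\ref{thm:main} gives $\Phi/700\le V\le54\Phi$. By
\eqref{eq:basic}, $\Phi$ is within a factor of two of
$GDPT/L=\max\{GDT\frac{P}{P+S},\,G\sqrt{DPT}\}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:min}}

Normalize so that $G=1$ and $\Kset$ is the unit ball, and put
$n=\lfloor P/2\rfloor\in[P/4,T]$. In part 1 the permitted error $2\delta^2GDT$
is then at least $8T/P+2P$.

\paragraph{Interval: lower bound.}
Since $V^*\ge0$, we may assume $S\le P$. Let
$w=\lceil T/(n+1)\rceil\le2T/P+1$, and take
$u_t=(-1)^{\lfloor(t-1)/w\rfloor}$ and $f_t(x)=1-u_tx$. This comparator is
minimizing, and it is admissible because it changes sign at most $n$ times. The
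centered sums $C_t=\sum_{i\le t}u_i-w/2$ satisfy $|C_t|\le w/2$ for
$0\le t\le T$. Therefore
\[
\sum_{t=1}^Tu_tx_t=C_Tx_T-C_0x_1-\sum_{t=1}^{T-1}C_t(x_{t+1}-x_t)\le\frac w2(S+2),
\]
and $R\ge T-(T/P+\frac12)(S+2)\ge T(1-S/P)-2T/P-P$.

\paragraph{Interval: upper bound.}
We use the standard greedy rule for chasing intervals. Let $v_0=0$, and let
$v_t$ be the point of $\arg\min f_t$ nearest to $v_{t-1}$. For an admissible
minimizing comparator, $v_t$ lies between $v_{t-1}$ and $u_t$. Hence
\[
\sum_{t=1}^T|v_t-v_{t-1}|=\sum_{t=1}^T\big(|v_{t-1}-u_t|-|v_t-u_t|\big)\le|u_1|+P\le P+1 .
\]
Play $x_t=\theta v_{t-1}$ with $\theta=\min\{1,S/(P+1)\}$, and stop moving if
the next move would exceed the budget. This algorithm is budget-feasible, and it
never stops when an admissible minimizing comparator exists. In that case
\[
R\le\sum_t|x_t-v_t|\le(1-\theta)T+P+1\le T\Big(1-\frac SP\Big)_++\frac TP+2P .
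\]

\paragraph{High dimension.}
Put
\[
k=\min\Big\{\Big\lceil\frac{4(P+S)^2}{n^2}\Big\rceil,\ \Big\lfloor\frac Tn\Big\rfloor\Big\},
\qquad w=\Big\lfloor\frac{T}{nk}\Big\rfloor\ge\frac{T}{2nk}.
\]
Since $n\ge P/4$, we have
$1\le k\le\min\{65(1+S/P)^2,\,4T/P\}\le65(L/P)^2\le d$. Moreover, either
$n\sqrt k\ge2S$ or $w=1$, according to which term attains the minimum defining
$k$.

Divide the first $nkw$ rounds into $n$ epochs, each made of $k$ phases of $w$
rounds. Draw independent fair signs $\zeta_{ji}$. Throughout phase $i$ of epoch
$j$, use the loss
\[
f_t(x)=\big|x^{(i)}-\zeta_{ji}/\sqrt k\big|,
\]
where $x^{(i)}$ is the $i$th coordinate. Use zero losses in the remaining
rounds. In epoch $j$ let $u_t$ be the unit vector
$(\zeta_{j1},\dots,\zeta_{jk},0,\dots,0)/\sqrt k$, and keep it fixed after the
last epoch. This comparator has zero loss and path length at most $2n\le P$.

In the first round of a phase, the learner's decision is independent of the new
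sign, so its expected loss is at least $1/\sqrt k$. In each later round of the
phase, its loss is at least the first-round loss minus its total movement within
the phase. Summing over phases and using \eqref{eq:basic},
\[
\E R\ge wn\sqrt k-(w-1)S\ge\frac{wn\sqrt k}{2}\ge\frac{T}{4\sqrt k}
\ge\frac{PT}{4\sqrt{65}\,L}\ge\frac{\Phi}{65}.
\]
The matching upper bound is $V^*\le V\le54\Phi$.\hfill$\square$

\end{document}
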